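# Adaptive Actor-Critic Regulation of Bracket-Generating Drift-Free Systems with Sharp Worst-Case Excess Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive actor-critic controller is constructed for drift-free systems whose control effectiveness matrix is smooth, bounded, and linear in an unknown parameter from a known compact set. The state cost is quadratic to leading order, and the optimal cost is bounded on a compact set of initial states. At the target, the matrix has full rank and Lie brackets of length at most $d$ span the state space. Lie derivatives of order less than $\kappa$ at the initial state determine the parameter. No excitation hypothesis or differentiability of the value function is needed. With exact measurements, the state and the weights converge exponentially, and the total cost can be made arbitrarily close to optimal. With a small known measurement error bound $\delta>0$, the state stops within $5\delta$ of the target, and suitable tuning gives excess cost $O(\delta^{1/(\kappa+\max\{1,d/2\})})$ on horizons up to $1/\delta$. For every $\kappa$ and $d$, an example shows that no deterministic causal controller has a better worst-case order. The size of the critic is exponential in the state dimension.

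## I. Introduction

Kinematic models in robotics often take the drift-free form $\dot x=g(x,\theta)u$. In a wheeled mobile robot (WMR), $\theta$ describes the wheel geometry. In image-based visual servoing (IBVS), it describes depth. Such systems usually have fewer inputs than states, so some directions are reached only through Lie brackets. This paper asks how much it costs to regulate them when $\theta$ must be learned.

Continuous-time actor-critic methods approximate the solution of the Hamilton-Jacobi-Bellman (HJB) equation online [2], [3]. Model-based evaluation of the Bellman error relaxes persistence of excitation (PE) [4]. Asymptotic stability is obtained for known dynamics in [5]. Practical fixed-time stability is obtained in [6] for a known input matrix under finite excitation.

The closest work is that of Dani and Bhasin [1], who treat an uncertain $g$. Their theorem gives uniform ultimate boundedness of the state, parameter and weight errors. It assumes a continuously differentiable value function, finite excitation of a history stack, PE of the critic regressor, accurate state derivatives, and a gain inequality. It does not bound the incurred cost. Moreover, the differentiability hypothesis fails in both examples of [1] because of Brockett's obstruction [7], [8] (see Remark 1).

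Nonholonomic systems have been stabilized under model uncertainty in [9], [10], and at faster than exponential rates, in a practical sense, in [11]. Bracket-based feedback with a bounded cost is studied for known models in [12]. These works do not establish near-optimality for an unknown plant. Rates for the cost of learning are available in stochastic discrete-time settings [13], [14].

The contribution of this paper is a controller that, under Assumptions 1–3 below, needs none of the five hypotheses of [1] listed above. It replaces ultimate boundedness by exponential convergence for exact measurements, and by the ultimate bound $5\delta$ for small errors $\delta$. It also bounds the whole excess cost, including the cost of learning (Theorem 1). The resulting order
$$\delta^{1/(\kappa+\max\{1,d/2\})}$$
is optimal in the worst case over deterministic controllers (Theorem 2). Thus first-order brackets do not change the exponent, while each further level does. I know of no earlier result that determines this dependence on $d$.

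The design uses known components: integral concurrent learning [15], Bellman error extrapolation [4], averaging approximators [16], [17], control with a guide [18], and iterated commutator steering [10], [19]. The main new steps are a sensitivity estimate for long trajectories, a length bound for optimal trajectories, and the matching lower bound.

## II. System Model and Control Objective

### A. System Dynamics

Translate the desired state to the origin, and consider
$$\dot x=g(x,\theta)u,\qquad \mathrm{vec}\,g(x,\theta)=Y(x)\theta, \tag{1}$$
where $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The constant $\theta$ lies in a known compact set $\Theta\subset\mathbb R^p$, and $x(0)=x_0$ lies in a known compact set $\mathcal X_0$. Known terms are included by fixing a coordinate of $\theta$. Write $g_1,\dots,g_m$ for the columns of $g$, and define $\mathcal Y$ by $\mathcal Y(x,u)\theta=g(x,\theta)u$.

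The controller observes a measurable signal $y$ with
$$|y(t)-x(t)|\le\delta\quad\text{for all }t,$$
where $\delta\ge0$ is known. The error is otherwise arbitrary.

### B. Controller Objective

A positive definite input weight $R$ can be absorbed into $u$, so take $R=I$. Define
$$r(x,u)=Q(x)+|u|^2,\qquad V^*(x_0,\theta)=\inf_u\int_0^\infty r\,dt .$$
Performance is measured by the *excess cost*
$$E(T)=\int_0^T r\,dt+V^*(x(T),\theta)-V^*(x_0,\theta). \tag{2}$$
By dynamic programming, $E$ is nonnegative and nondecreasing. It is the loss incurred even if an optimal controller that knows $x$ and $\theta$ takes over at time $T$.

**Assumption 1.** The regressor $Y$ is smooth, and $Y$ and each of its derivatives are bounded. The function $\ell=2\sqrt Q$ is Lipschitz. Also, $Q(x)\ge q|x|^2$ with $q>0$, and $Q(x)=x^TPx+O(|x|^3)$ at the origin.

**Assumption 2.** For each $\theta\in\Theta$, the matrix $g(0,\theta)$ has rank $\min\{m,n\}$, and the Lie brackets of the $g_i$ of length at most $d$ span $\mathbb R^n$ at $0$. If $m\ge n$, take $d=1$. Also, $V^*\le\bar V$ on $\mathcal X_0\times\Theta$ for a known $\bar V>0$.

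**Assumption 3.** Let $L_i$ denote differentiation along $g_i(\cdot,\theta)$. There is an integer $\kappa\ge1$ such that, for each $(x_0,\theta)\in\mathcal X_0\times\Theta$, the only $\vartheta\in\mathbb R^p$ satisfying
$$L_{i_1}\cdots L_{i_j}\,g(\cdot,\vartheta)(x_0)=0\quad\text{for all }0\le j<\kappa\text{ and all }i_1,\dots,i_j$$
is $\vartheta=0$.

Throughout, $\nu=\max\{1,d/2\}$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on the data in these assumptions and may change between occurrences.

Let $\bar g$ bound $\|g\|$ on $\mathbb R^n\times\Theta$. Since $|\frac{d}{dt}|x|^2|\le\bar g\,r/\sqrt q$, every finite-cost trajectory tends to zero, and
$$|x|^2\le\bar g\,V^*(x,\theta)/\sqrt q . \tag{3}$$
An optimal input exists whenever $V^*$ is finite. Indeed, a minimizing sequence has a weakly convergent subsequence in $L^2$, its trajectories converge locally uniformly, and the cost is lower semicontinuous.

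**Remark 1.** Suppose $V^*$ is a $C^1$ solution of the HJB equation near $0$, as in [1]. Then the continuous feedback $u=-\frac12g^T\nabla V^*$ gives $\dot V^*=-2Q$ and is asymptotically stabilizing. Brockett's condition [7], [8] then requires $g(x,\theta)u$ to cover a neighborhood of $0$ as $(x,u)$ ranges over any neighborhood of $(0,0)$. This is impossible if $g$ has constant rank less than $n$ near $0$. Among systems of locally constant rank, the theorem of [1] therefore covers only $d=1$.

**Remark 2.** Assumption 3 concerns the model and not the trajectory. It holds for some $\kappa$ if, on a connected open set containing $\mathcal X_0$, the system is bracket generating for every $\theta\in\Theta$ and $Y$ is analytic with linearly independent column functions.

To see this, suppose all iterated Lie derivatives of $g(\cdot,\vartheta)$ vanish at $x_0$. Then so do all iterated derivatives along brackets, hence all partial derivatives, and so $\vartheta=0$. Finite dimensionality gives a finite order at each $(x_0,\theta)$. Openness of the rank condition and compactness give a common order.

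## III. Optimal Control Design Using Actor-Critic Structure

Choose an accuracy $\varepsilon>0$ and a gain $\gamma>0$, and set
$$\rho=\varepsilon^\nu,\qquad\tau=\rho^3 .$$
The controller first probes, then follows the actor into a ball of radius $2\rho$, and finally applies a terminal law. In the trivial case $\delta=0$, $x_0=0$, it applies $u=0$; this case is excluded below.

### A. Parameter Update Law

Let $s=\varepsilon$ if $\delta>0$, and $s=\min\{\varepsilon,|x_0|\}$ if $\delta=0$. Let $e_i$ be the unit vectors of $\mathbb R^m$. For each $I\in\{1,\dots,m\}^\kappa$ and $k\in\{0,\dots,\kappa\}^\kappa$, perform the following loop:

1. Apply $e_{i_1}$ for time $k_1s$, then $e_{i_2}$ for time $k_2s$, and so on through $e_{i_\kappa}$.
2. Apply the same input in reverse order with the opposite sign.

Because there is no drift, each loop returns exactly to $x_0$, whatever $\theta$ is. All loops are complete at a time $t_1\le Cs$.

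On the last outward leg of loop $j$, let $\Delta y_j$ be the increment of $y$ and let $\mathcal Y_j=\int\mathcal Y(y,u)\,dt$. Set
$$\hat\theta\in\arg\min_{\vartheta\in\Theta}\sum_j|\Delta y_j-\mathcal Y_j\vartheta|^2,\qquad\tilde\theta=\theta-\hat\theta . \tag{4}$$

**Lemma 1.** If $s$ is sufficiently small and $\delta\le s^\kappa$, then
$$\sum_j\mathcal Y_j^T\mathcal Y_j\ge cs^{2\kappa}I,\qquad|\tilde\theta|\le C\delta s^{-\kappa}.$$

*Proof.* Fix $|\vartheta|=1$. Let $H_I(\sigma_1,\dots,\sigma_\kappa)$ be the integral of $g_{i_\kappa}(x,\vartheta)$ over the last outward leg when the legs have durations $\sigma_1,\dots,\sigma_\kappa$. For $j<\kappa$,
$$\partial_{\sigma_1}\cdots\partial_{\sigma_j}\partial_{\sigma_\kappa}H_I(0)=L_{i_1}\cdots L_{i_j}g_{i_\kappa}(\cdot,\vartheta)(x_0).$$
By Assumption 3 and compactness, for some $I$ the degree-$\kappa$ Taylor polynomial $P_I$ of $H_I$ has a coefficient of norm at least $c$. Hence $k\mapsto P_I(sk)$ has a coefficient of norm at least $cs^\kappa$.

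A polynomial of degree at most $\kappa$ is determined by its values on $\{0,\dots,\kappa\}^\kappa$. By equivalence of norms, $|P_I(sk)|\ge cs^\kappa$ at some point of this grid. The Taylor remainder is $O(s^{\kappa+1})$, and replacing $x$ by $y$ adds $O(s\delta)$. This proves the first inequality.

The residuals in (4) are $O(\delta)$ at $\vartheta=\theta$, and therefore also at the minimizer. Thus $\sum_j|\mathcal Y_j\tilde\theta|^2\le C\delta^2$, which gives the second. ∎

### B. Approximate Value Function and Bellman Error

Put $D=1+(\bar g\bar V/\sqrt q)^{1/2}$ and $\bar W=\bar V+2$. Choose finitely many nodes $\xi\in\mathbb R^n$ and basis functions $\phi_\xi\ge0$ such that
$$\sum_\xi\phi_\xi(x)=1\ \text{ for }|x|\le D+1,\qquad\phi_\xi(x)=0\ \text{ for }|x-\xi|>\tau^2 .$$
Hat functions on a grid with $O(\tau^{-2n})$ nodes suffice. A node is *active* at $x$ if $\phi_\xi(x)>0$. It is a *goal* node if $|\xi|\le\rho$, an *outer* node if $|\xi|\ge D$, and an *interior* node otherwise.

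Let $\mathcal U$ be a finite $\tau$-net in the closed unit ball of $\mathbb R^m$, and write $\xi^v=\xi+\tau g(\xi,\hat\theta)v$. For a weight vector $Z$, define $(\mathcal TZ)(\xi)$ to be $0$ at goal nodes, $\bar W$ at outer nodes, and
$$\min\Big\{\bar W,\ \tau(\ell(\xi)+\rho)+(1-\tau^2)\min_{v\in\mathcal U}Z^T\phi(\xi^v)\Big\} \tag{5}$$
at interior nodes. The term $\ell$ comes from the inequality $r\ge\ell(x)|u|$, which is an equality at speed $|u|=\sqrt{Q(x)}$. The added $\rho$ pays for the model error.

The map $\mathcal T$ contracts the maximum norm by the factor $1-\tau^2$, and it preserves the cube of vectors with entries in $[0,\bar W]$. Its fixed point $W$, the *ideal weight*, lies in that cube.

### C. Critic and Actor Weight Update Laws

Initialize both estimates in the cube at time $t_1$, and use the Bellman error $\mathcal T\hat W_c-\hat W_c$ in
$$\dot{\hat W}_c=\gamma\tau^{-2}(\mathcal T\hat W_c-\hat W_c),\qquad\dot{\hat W}_a=-2\gamma(\hat W_a-\hat W_c). \tag{6}$$
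Let $\tilde W_c=W-\hat W_c$ and $\tilde W_a=W-\hat W_a$. Variation of constants, the contraction property and Gronwall's inequality give the first bound below. The second follows by integrating the linear actor equation:
$$\|\tilde W_c\|_\infty\le\bar We^{-\gamma(t-t_1)},\qquad\|\tilde W_a\|_\infty\le2\bar We^{-\gamma(t-t_1)}. \tag{7}$$

### D. Approximate Optimal Control

Hold $u=0$ from $t_1$ until $t_2=t_1+\gamma^{-1}\ln(2\bar W/\tau^2)$. From then on, $\|\tilde W_a\|_\infty\le\tau^2$.

Start an internal *guide* at a node $\xi_0$ that is active at $y(t_2)$. At an interior node $\xi_k$, use the current actor weight to choose
$$v_k\in\arg\min_{v\in\mathcal U}\hat W_a^T\phi(\xi_k^v).$$
Let $\xi_{k+1}$ be a node of least actor weight among those active at $\xi_k^{v_k}$. Apply
$$u=\sqrt{Q(\xi_k)}\,v_k\quad\text{for time}\quad\tau/\sqrt{Q(\xi_k)}. \tag{8}$$
Repeat until the guide reaches a goal node, at a time $t_3$.

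### E. Terminal Control Law

For $I=(i_1,\dots,i_k)$, let $g_I=[g_{i_1},[\dots,g_{i_k}]]$. Define inputs $u_I^\sigma$ recursively. The input $u_{(i)}^\sigma$ equals $e_i$ for time $\sigma$. The input $u^\sigma_{(i,I)}$ applies, in order, $u^\sigma_{(i)}$, $u^\sigma_I$, the reversal of $u^\sigma_{(i)}$, and the reversal of $u^\sigma_I$. A reversal runs an input backwards with the opposite sign.

The classical commutator formula [19], [12, Remark 1] states that $u_I^\sigma$ and its reversal move $x$ to
$$x\pm\sigma^kg_I(x,\theta)+O(\sigma^{k+1}).$$
The remainder is uniform under Assumption 1.

Let $F(x,\theta)$ have the columns $g_I$, $|I|\le d$. Given a small vector $\alpha=(\alpha_I)$, concatenate the inputs $u_I^\sigma$ with $\sigma=|\alpha_I|^{1/|I|}$, reversing those with $\alpha_I<0$. Rescale the result to last one second at constant speed. Then $|u|\le C|\alpha|^{1/d}$, and the endpoint is
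$$x^+=x+F(x,\theta)\alpha+O(|\alpha|^{1+1/d}). \tag{9}$$
From $t_3$ on, read $y$ once per second. If $|y|\le4\delta$, set $u=0$ permanently. Otherwise apply this input with $\alpha=-F(0,\hat\theta)^\dagger y$, where $\dagger$ denotes the pseudoinverse.

**Lemma 2.** If $|\tilde\theta|$ and $|y|$ are sufficiently small and $|y|>4\delta$, then the next reading satisfies $|y^+|\le\frac34|y|$. During the step, $|x|+|u|\le C|y|^{1/d}$. Moreover,
$$V^*(x,\theta)\le C|x|^{2/d} \tag{10}$$
near the origin and on $\{V^*\le\bar V\}$.

*Proof.* Here $|x|\le\frac54|y|$. The pseudoinverse is a uniformly bounded right inverse by Assumption 2. Hence (9) gives
$$|x^+|\le|x-y|+C\big(|y|+|\tilde\theta|+|y|^{1/d}\big)|y|\le\delta+|y|/4 .$$
Thus $|y^+|\le2\delta+|y|/4\le\frac34|y|$. The bound during the step follows from $|u|\le C|\alpha|^{1/d}$.

Taking $\delta=0$ and $\hat\theta=\theta$, and summing the costs of the steps, proves (10) near $0$. Enlarging $C$ extends it to $\{V^*\le\bar V\}$. ∎

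## IV. Stability and Cost Analysis

**Theorem 1.** Under Assumptions 1–3, there are $c_0,\varepsilon_0,C>0$ with the following property. Let
$$0<\varepsilon\le\varepsilon_0,\qquad0\le\delta\le c_0\varepsilon^{\kappa+\nu},\qquad\gamma>0 .$$
For every $(x_0,\theta)\in\mathcal X_0\times\Theta$, apart from the excluded case $\delta=0$, $x_0=0$, and for every admissible measurement, the controller of Section III satisfies $|x|+|u|\le C$ and the following statements.

1. *Learning.* The parameter error satisfies $|\tilde\theta|\le C\delta\varepsilon^{-\kappa}$. The weights converge exponentially as in (7), and
$$|W^T\phi(x)-V^*(x,\theta)|\le C\varepsilon\quad\text{whenever }V^*(x,\theta)\le\bar V .$$
2. *Regulation.* If $\delta>0$, then after a uniformly bounded time, $u=0$ and $|x|\le5\delta$. If $\delta=0$, then for a constant $C_{\varepsilon,\gamma}$,
$$|x(t)|\le C_{\varepsilon,\gamma}|x_0|^{1/d}e^{-t/(4d)} .$$
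3. *Cost.* For all $T\ge0$,
$$E(T)\le C\big(\varepsilon+\gamma^{-1}\ln(1/\varepsilon)+\delta^2T\big). \tag{11}$$
For $\delta=0$, the right side also bounds $\int_0^\infty r\,dt-V^*(x_0,\theta)$.

In particular, for small $\delta>0$, the choices $\varepsilon=(\delta/c_0)^{1/(\kappa+\nu)}$ and $\gamma\ge\varepsilon^{-1}\ln(1/\varepsilon)$ give
$$E(T)=O\big(\delta^{1/(\kappa+\nu)}\big)\quad\text{for }T\le1/\delta .$$

The proof uses four more lemmas. The constants $c_0,\varepsilon_0\le\frac12$ are chosen last, and the constants $C$ in the lemmas do not depend on them.

### A. Sensitivity of Long Trajectories

A bound on the cost alone limits the length $S=\int|u|\,dt$ outside the $\rho$-ball only by $C/\rho$. Gronwall's inequality would then amplify model errors by $e^{C/\rho}$. The next lemma avoids this by an integration by parts related to Goh's transformation [20]. Primes denote derivatives in a path parameter $\sigma$.

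**Lemma 3.** For each $M\ge1$ there is $K\ge1$ with the following property. Let $\theta_1,\theta_2\in\Theta$, $|v|\le1$, $0<\rho\le1$, and
$$x_j'=g(x_j,\theta_j)v+w_j\quad\text{on }[0,S],\qquad j=1,2 .$$
Suppose that $|x_1|\le M$ and $\int_0^S(|x_1|+\rho)\,d\sigma\le M$. If $m>n$, suppose also that $S\le M$. Put
$$\Delta=|x_1(0)-x_2(0)|+|\theta_1-\theta_2|+\int_0^S(|w_1|+|w_2|)\,d\sigma .$$
If $K\Delta<\rho$, then $|x_1-x_2|\le K\Delta$ on $[0,S]$.

*Proof.* For $m>n$, this is Gronwall's inequality. Let $m\le n$, and allow constants to depend on $M$. Set $e=(x_2-x_1,\theta_2-\theta_1)$ and
$$A(v)(h,\vartheta)=\Big(\sum_iv_iD_xg_i(0,\theta_1)h+g(0,\vartheta)v,\ 0\Big).$$
The matrix $A(v)$ is linear in $v$. As long as $|x_2-x_1|\le\rho$,
$$e'=A(v)e+O\big((|x_1|+\rho)|e|+|w_1|+|w_2|\big).$$

Let $U=g(0,\theta_1)^\dagger x_1$. Since $g(0,\theta_1)$ has full column rank, $U'=v+O(|x_1|+|w_1|)$. The matrix $\Pi=\exp(-A(U))$ and its inverse are bounded, and
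$$\Pi=I+O(|x_1|),\qquad\Pi'=-A(v)+O(|x_1|+|w_1|).$$
The terms $A(v)e$ therefore cancel in $(\Pi e)'$, leaving
$$|(\Pi e)'|\le C(|x_1|+\rho+|w_1|)|\Pi e|+C(|w_1|+|w_2|).$$
The coefficient of $|\Pi e|$ has integral at most $C(M+1)$. Gronwall's inequality gives $|e|\le K\Delta<\rho$, so the condition $|x_2-x_1|\le\rho$ persists up to $S$. ∎

### B. Length of Optimal Trajectories

**Lemma 4.** Let $V^*(x_0,\theta)\le\bar V$. Let $S$ be the length $\int|u|\,dt$ of an optimal trajectory up to the first time at which $|x|\le\rho/2$. Then $\rho S\le C\rho^{1/\nu}=C\varepsilon$.

*Proof.* Put $\lambda(t)=V^*(x(t),\theta)$. While $|x|\ge\rho/2$, (10) gives
$$-\dot\lambda=r\ge\ell(x)|u|\ge c\max\{\rho,\lambda^{d/2}\}|u| .$$
Therefore
$$S\le C\int_0^{\bar V}\frac{d\lambda}{\max\{\rho,\lambda^{d/2}\}} .$$
This proves the claim for $d=1$ and for $d\ge3$.

For $d=2$, it bounds the length traveled before $\lambda$ falls below a small constant. It remains to show that a small value $\lambda$ is halved within time $C\lambda^{-1/2}$. By Cauchy–Schwarz, the length traveled during that halving is then at most $C\lambda^{1/4}$, and these lengths are summable.

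*Step 1: coordinates.* Here $m<n$. Write $x=g(0,\theta)a+Gz$, where the columns of $G$ are an orthonormal basis of the $P$-orthogonal complement of the range of $g(0,\theta)$. Then
$$Q=a^TP_1a+z^TP_2z+O(|x|^3),\qquad\dot a=(I+O(|x|))u,$$
$$\dot z=B_1(a,u)+B_2(z,u)+O(|x|^2|u|),$$
with $P_1,P_2>0$ and $B_1,B_2$ bilinear. Set $\zeta=z-\frac12B_1(a,a)-B_2(z,a)$. Differentiation gives
$$\dot\zeta=\Omega(a,\dot a)+O(|x|^2|u|), \tag{12}$$
where $\Omega$ is the skew-symmetric part of $B_1$. The $z$-component of $[g_i,g_j](0)$ is $2\Omega(e_i,e_j)$, so the values of $\Omega$ span $\mathbb R^{n-m}$.

*Step 2: a norm.* For $w\in\mathbb C^m\setminus\{0\}$ and $\omega\in\mathbb R$, define
$$k(w,\omega)=\frac{\mathrm{Re}\,\Omega(\bar w,i\omega w)}{w^*(P_1+\omega^2I)w}.$$
For $\omega\ne0$, this is the ratio of the mean of $\Omega(a,\dot a)$ to the mean of $a^TP_1a+|\dot a|^2$ along the sinusoid $a=\mathrm{Re}(we^{i\omega t})$. Sinusoids are a standard steering device [21]. Note that
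$$|k(w,\omega)|\le C|\omega|/(1+\omega^2). \tag{13}$$
The set of all these vectors is compact, symmetric and spanning. Its convex hull is the unit ball of a norm $N$. By compactness of $\Theta$, this norm is uniformly equivalent to the Euclidean norm.

*Step 3: lower bound on the value.* Restart time at a point of value $\lambda$, and suppose for now that $|a(0)|^2\le C\lambda^{3/2}$. By (3), the optimal trajectory satisfies $\sup|x|^2\le C\lambda$. It also satisfies $\int(|x|^2+|u|^2)dt\le C\lambda$. Hence all remainders in Step 1 contribute $O(\lambda^{3/2})$ to the cost and to the change in $\zeta$.

Extend $a$ to $t<0$ by $a(0)e^t$. On this extension $\Omega(a,\dot a)=0$, and the integral of $a^TP_1a+|\dot a|^2$ is $O(\lambda^{3/2})$. Now $a\in H^1(\mathbb R)$. Plancherel's theorem and $N(k)\le1$ give
$$N\Big(\int_{\mathbb R}\Omega(a,\dot a)\,dt\Big)\le\int_{\mathbb R}(a^TP_1a+|\dot a|^2)\,dt .$$
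Since $\zeta(\infty)=0$, it follows from (12) that
$$N(\zeta(0))+c\int_0^\infty|z|^2dt\le\lambda+C\lambda^{3/2}. \tag{14}$$
In particular, $|\zeta(0)|\le C\lambda$.

*Step 4: upper bound on the value.* By Carathéodory's theorem,
$$-\zeta(0)=\sum_jc_jk(w_j,\omega_j),\qquad c_j>0,\qquad\sum_jc_j=N(\zeta(0)),$$
with at most $n$ terms. Each vector $k(w_j,\omega_j)$ has $N$-norm one, so (13) gives $c\le|\omega_j|\le C$.

Near the origin, $\dot a$ can serve as the input. Scale sinusoid $j$ so that the mean of $a^TP_1a+|\dot a|^2$ is $\lambda^{3/2}$. Follow it for the largest whole number of periods that fits in time $c_j\lambda^{-3/2}$. Use straight segments of unit duration to join $a(0)$, these pieces, and finally $a=0$.

This path lasts $O(\lambda^{-1/2})$ seconds and has $|a|+|\dot a|\le C\lambda^{3/4}$. As long as $|\zeta|\le\lambda^{3/4}$, (12) gives $|\dot\zeta|\le C\lambda^{3/2}$. Hence $|\zeta|+|z|\le C\lambda$ throughout.

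The rounding, the joining segments, the remainders and $\int|z|^2dt$ each contribute $O(\lambda^{3/2})$. The path therefore costs at most $N(\zeta(0))+C\lambda^{3/2}$ and ends with $|x|\le C\lambda^{3/2}$. Using (10) from there gives
$$\lambda\le N(\zeta(0))+C\lambda^{3/2}. \tag{15}$$

*Step 5: halving.* By (14) and (15), the optimal trajectory satisfies $\int_0^\infty|z|^2dt\le C\lambda^{3/2}$.

From any point near $0$, driving $a$ linearly to zero in one second and then using (10) shows that $V^*\le C(|z|+|x|^2)$. Consequently
$$\int_0^\infty V^*(x(t),\theta)^2dt\le C\lambda^{3/2}.$$
The value can thus exceed $\lambda/2$ for at most $C\lambda^{-1/2}$ seconds.

Finally, remove the condition on $a(0)$. Since $\int|x|^2dt\le C\lambda$, some instant in $[0,\lambda^{-1/2}]$ has $|a|^2\le C\lambda^{3/2}$. Either the value has already halved at that instant, or the preceding argument applies from it. ∎

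### C. Accuracy of the Critic and Cost of the Actor

Both remaining lemmas use the following interpolation. Suppose that $\xi_{k+1}$ is active at $\xi_k^{v_k}$. Suppose also that $|v(\sigma)|\le1$, and that the mean of $v$ on $[k\tau,(k+1)\tau]$ is within $\tau$ of $v_k$. On that interval, let $\xi'$ equal $g(\xi_k,\hat\theta)v$ plus the constant that makes $\xi$ join $\xi_k$ to $\xi_{k+1}$. This constant is $O(\tau)$, so
$$\xi'=g(\xi,\hat\theta)v+w,\qquad|w|\le C\tau,\qquad|\xi(\sigma)-\xi_k|\le C\tau . \tag{16}$$

Lemma 1 gives $|\tilde\theta|\le Cc_0\rho$. If $S\le C/\rho$ and $|\xi_0-x_0|\le\delta+\tau^2$, the quantity $\Delta$ of Lemma 3, for the plant and (16), satisfies
$$\Delta\le C(c_0+\rho)\rho . \tag{17}$$
It can be made an arbitrarily small fraction of $\rho$.

**Lemma 5.** Let $x_0$ be any point with $V^*(x_0,\theta)\le\bar V$, and let $\xi_0$ be a node with $|\xi_0-x_0|\le\delta+\tau^2$. Then $W(\xi_0)\le V^*(x_0,\theta)+C\varepsilon$.

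*Proof.* Parametrize the trajectory of Lemma 4 by length. Then
$$x'=g(x,\theta)v,\qquad|v|\le1,\qquad\int_0^S\ell(x)\,d\sigma\le V^*(x_0,\theta).$$
Extend it with $v=0$ until $S$ is a multiple of $\tau$, which adds $O(\rho\tau)$ to the integral. By (3), $|x|\le D-1$. By Lemma 4, $\rho S\le C\varepsilon$, and $S\le C$ if $m>n$. Thus $x$ can serve as $x_1$ in Lemma 3.

Choose $v_k\in\mathcal U$ within $\tau$ of the mean of $v$ on the $k$th interval. While $\xi_k$ is interior, let $\xi_{k+1}$ have the largest weight $W$ among the nodes active at $\xi_k^{v_k}$. By (5),
$$W(\xi_k)\le\tau(\ell(\xi_k)+\rho)+W(\xi_{k+1}).$$
Lemma 3 and (17), applied on each initial segment, give $|\xi_k-x(k\tau)|\le\rho/2$. Hence no outer node occurs, and a goal node is reached by $\sigma=S$. Summing the last inequality gives
$$W(\xi_0)\le\int_0^S\ell(x)\,d\sigma+C\rho S\le V^*(x_0,\theta)+C\varepsilon .\qquad∎$$

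**Lemma 6.** Let $x_0,\xi_0$ be as in Lemma 5, and suppose that $\|\tilde W_a\|_\infty\le\tau^2$ throughout. Then the motion (8) lasts at most $C\rho^{-2}$ seconds, keeps $|x|+|u|\le C$, ends with $|x|\le2\rho$, and costs at most $W(\xi_0)$.

*Proof.* Lemma 5 gives $W(\xi_0)<\bar W$. Suppose $\xi_k$ is interior and $W(\xi_k)<\bar W$. Put $\mu_k=\min_vW^T\phi(\xi_k^v)$. By (5),
$$W(\xi_k)=\tau(\ell(\xi_k)+\rho)+(1-\tau^2)\mu_k .$$
The least active weight does not exceed the weighted average, so the actor's choices give $W(\xi_{k+1})\le\mu_k+2\tau^2$. Since $\mu_k\le\bar W$ and $(\bar W+2)\tau\le\rho/2$,
$$W(\xi_{k+1})\le W(\xi_k)-\tau(\ell(\xi_k)+\rho/2). \tag{18}$$
The guide therefore avoids outer nodes and reaches a goal node after finitely many steps, with
$$\sum_k\tau(\ell(\xi_k)+\rho/2)\le W(\xi_0). \tag{19}$$
Let $S$ be $\tau$ times the number of steps. Then $S\le C/\rho$, and the duration is at most $C\rho^{-2}$.

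If $m>n$, a stronger bound on $S$ is needed. In this case $d=1$ and $\varepsilon=\rho$. Lemma 5 and (10) near the origin, and $W\le\bar W$ elsewhere, give $W(\xi)\le C_1(|\xi|^2+\rho)$ at all nodes. While $W(\xi_k)\ge2C_1\rho$, (18) therefore lowers $\sqrt W$ by at least $c\tau$ per step. Afterwards it lowers $W$ by at least $\tau\rho/2$ per step. Hence $S\le C$.

In all cases, the interpolated guide can serve as $x_1$ in Lemma 3. After rescaling time, the plant satisfies $x'=g(x,\theta)v_k$ during step $k$. By (16) and (17), during that step,
$$|x-\xi_k|\le h:=C(c_0+\rho)\rho .$$
This gives the bounds on $x$ and $u$, and the final bound $|x|\le2\rho$.

Since $\sqrt Q$ is Lipschitz and $\sqrt{Q(\xi_k)}\ge\sqrt q\,\rho$, step $k$ costs at most
$$\frac{\tau}{\sqrt{Q(\xi_k)}}\Big(Q(\xi_k)+\big(\sqrt{Q(\xi_k)}+Ch\big)^2\Big)\le\tau(\ell(\xi_k)+\rho/2)$$
for small $c_0$ and $\varepsilon_0$. Now use (19). ∎

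### D. Proof of Theorem 1

*Learning.* Lemma 1 and (7) give the parameter and weight bounds. Suppose $V^*(x,\theta)\le\bar V$ and $\xi$ is active at $x$. Lemma 5 gives $W(\xi)\le V^*(x,\theta)+C\varepsilon$. Lemma 6 with $\hat W_a=W$, followed by (10), gives
$$V^*(x,\theta)\le W(\xi)+C\rho^{2/d}\le W(\xi)+C\varepsilon .$$
Averaging over the active nodes proves statement 1.

*Regulation.* The plant is at $x_0$ at time $t_2$, so Lemma 6 applies. It bounds $t_3$ in terms of $\varepsilon$ and $\gamma$, and it gives $|y(t_3)|\le3\rho$. By Lemma 2, the terminal readings then decrease by the factor $3/4$ until $|y|\le4\delta$. This proves the claim for $\delta>0$, and the overall bound on $|x|+|u|$.

For $\delta=0$, Lemma 2 and $\ln(4/3)>1/4$ give
$$|x(t)|\le C|x(t_3)|^{1/d}e^{-(t-t_3)/(4d)},\qquad t\ge t_3 .$$
If $|x_0|\le\rho/2$, probing keeps $|x|\le C|x_0|$. The guide then starts at a goal node, so $x(t_3)=x_0$. If $|x_0|>\rho/2$, the bounded motion before $t_3$ is absorbed in $C_{\varepsilon,\gamma}$. This proves statement 2.

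*Cost.* The contributions are as follows.

- Probing costs at most $C\varepsilon$.
- Waiting costs at most $C\gamma^{-1}\ln(1/\varepsilon)$.
- The actor's motion costs at most $V^*(x_0,\theta)+C\varepsilon$, by Lemmas 5 and 6.
- All terminal steps together cost at most $C\rho^{2/d}\le C\varepsilon$.
- After stopping, cost accrues at a rate of at most $C\delta^2$.

At each terminal reading, and after stopping, (10) gives $V^*(x,\theta)\le C\varepsilon$. This proves (11) at those times, and monotonicity of $E$ covers the others. For $\delta=0$, let $T\to\infty$. ∎

**Remark 3.** The hypotheses are not weaker than those of [1] in every respect. They require a smooth regressor, a nondegenerate state cost, and full rank at the target for every model in $\Theta$. The controller is also different. It is hybrid, and it uses no new measurements between $t_2$ and $t_3$. Process disturbances and time-varying parameters are not covered.

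## V. Optimality of the Excess Cost

Consider deterministic causal controllers whose closed loops have unique solutions with locally square-integrable inputs. The controller may know $\delta$ and $x_0$.

**Theorem 2.** For all integers $\kappa,d\ge1$, there is a system satisfying Assumptions 1–3 with these values, with $Q=|x|^2$, $n\le5$ and $m\le3$, that has the following property. For every sufficiently small $\delta>0$ and every such controller, some $(x_0,\theta)\in\mathcal X_0\times\Theta$ and some admissible measurement give
$$E(T)\ge c\,\delta^{1/(\kappa+\nu)}\quad\text{for all }T\ge1 .$$

*Proof.* The system offers two routes to the target. The controller must commit to one before it can tell which is cheaper. This is a two-point indistinguishability argument. For $d\ge3$, the system extends the Martinet distribution [22].

*Step 1: the system.* Use coordinates
$$(x_1,x_2)=(1,0)+(1+b_1)(\cos\psi,\sin\psi).$$
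The origin has $b_1=0$ and $\psi$ an odd multiple of $\pi$. Let $\theta=(1,\beta)$, where $|\beta|\le\bar\eta$ and $\bar\eta$ is small. Put $w=\sqrt{1+b_1}\,u_1$.

Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $1$ near $0$, and supported in $[-\frac12,\frac12]$. Let $f$ be smooth and $2\pi$-periodic, equal to $\psi^{\kappa-1}$ near $0$ and to $0$ near $\pi$. The integral conditions on $f$ below are met by adding a bump on each half circle.

For $d\le2$, take $b=b_1$ and
$$\dot\psi=(1+\beta f(\psi))w,\qquad\dot b_1=\chi(b_1)u_2,\qquad\int_0^\pi4\cos(\psi/2)f(\pm\psi)\,d\psi=\pm1 .$$
For $d=2$, append $\dot z=b_1w$. The initial state has $\psi=b=z=0$.

For $d\ge3$, take $b=(b_1,b_2)$, $z=(z_1,z_2)$, and
$$\dot\psi=w,\quad\dot b_i=\chi(b_i)u_{i+1},\quad\dot z_1=|b|^2w,\quad\dot z_2=(b_1^{d-1}+\beta f(\psi))w,$$
with $\int_0^\pi f(\pm\psi)\,d\psi=1$. The initial states have $\psi=b=z_1=0$ and $|z_2|\le\bar\eta$.

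The region $|b_i|\le\frac12$ is invariant. A smooth cutoff in $b$ outside it extends the fields to $\mathbb R^n$ so that Assumption 1 holds. At the origin the columns are independent and the degree of nonholonomy is exactly $d$. For $d\ge3$, two differentiations in $b_2$ produce the $z_1$ direction, and $d-1$ differentiations in $b_1$ first produce the $z_2$ direction.

Following a half circle and then using (10) bounds $V^*$, so Assumption 2 holds. The second column identifies the first parameter. Applying $L_1^{\kappa-1}$ to the first column then identifies $\beta$, so Assumption 3 holds.

The cost satisfies
$$r\ge4(1+b_1)\cos^2(\psi/2)+u_1^2+|b|^2+|\dot b|^2\ge4|\cos(\psi/2)|\,|w| . \tag{20}$$
Along any finite-cost trajectory, the continuous angle $\psi$ converges to an odd multiple of $\pi$.

*Step 2: the price of the wrong route.* Let $s$ be small, put $\eta=s^\nu$, and take $\beta=\pm\eta$. For $d\ge3$, start with $z_2=-\eta$. The claim is that $V^*(x_0,\theta)\le8+Cs$, and that

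> (∗) every trajectory that reaches $\psi=-\mathrm{sgn}(\beta)\,s/2$ has total cost at least $V^*(x_0,\theta)+cs$.

Take $\beta=\eta$. The other case is the same with the two routes exchanged.

For $d\le2$, by (20), traversing the positive or negative half circle costs at least
$$J_\pm=\int_0^\pi\frac{4\cos(\psi/2)}{1+\eta f(\pm\psi)}\,d\psi=8\mp\eta+O(\eta^2).$$
The input $u_1=2\cos(\psi/2)$, $u_2=0$ attains $J_+$, so $V^*\le J_+$. A trajectory that reaches $-s/2$ and ends at a positive angle costs at least $J_++cs$. One that ends at a negative angle costs at least $J_-\ge J_++\eta$. Since $\eta=s$, (∗) follows.

For $d\ge3$, the same input, with $u_3=0$, makes $z_2$ vanish after a bounded time. Hence $V^*\le8+C\eta^2$. A trajectory that reaches $-s/2$ and ends at a positive angle costs at least $8+cs$. One that ends at $-3\pi$ or beyond costs at least $24$.

It remains to consider a trajectory with $\psi\to-\pi$ and cost $8+e$. Let $\Lambda(\psi)=4\cos(\psi/2)$ on $[-\pi,0]$, and $\Lambda=0$ elsewhere. Then $\int\Lambda(\psi)w\,dt=-8$. The function
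$$4(1+b_1)\cos^2(\psi/2)+u_1^2+\Lambda(\psi)w$$
is nonnegative, and it is at least $u_1^2$ when $u_1>0$. Writing $(\cdot)_+$ for the positive part, (20) gives
$$\int_0^\infty\big((u_1)_+^2+|b|^2+|\dot b|^2\big)dt\le e,\qquad\sup|b|^2\le e .$$
Since $z_1$ starts and ends at zero,
$$\int|b|^2|w|\,dt=2\int|b|^2w_+\,dt\le2\sup|b|\,\|b\|_{L^2}\|w_+\|_{L^2}\le Ce^{3/2}.$$
The condition $z_2(\infty)=0$ reads $\int b_1^{d-1}w\,dt=2\eta$. Therefore
$$2\eta\le\sup|b|^{d-3}\int|b|^2|w|\,dt\le Ce^{d/2}.$$
Thus $e\ge c\eta^{2/d}=cs$. Since $\eta^2=o(s)$, this proves (∗).

*Step 3: indistinguishability.* Run the controller with $\beta=0$ and exact measurements, and call the trajectory $x^0$. Let $t_*$ be the first time at which $|\psi^0|=s$, or let $t_*=1$ if this does not occur by time $1$. Apply the same input to the plants with $\beta=\pm\eta$.

For $d\ge3$, only $z_2$ changes, and it changes by $\beta\int_0^{\psi^0}f$. For $d\le2$, only the angle changes. It equals $\Psi(\psi^0)$, where $\Psi'=1+\beta f(\Psi)$ and $\Psi(0)=0$. In both cases,
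$$|x^{\pm\eta}(t)-x^0(t)|\le C_2\eta s^\kappa=C_2s^{\kappa+\nu}\quad\text{on }[0,t_*].$$
Choose $s$ so that $C_2s^{\kappa+\nu}=\delta$. Then $y=x^0$ is admissible for both plants up to $t_*$, and the controller produces the same input for both. After $t_*$, let the measurement be exact.

If $|\psi^0(t_*)|=s$, give $\beta$ the sign opposite to $\psi^0(t_*)$. Every continuation from $t_*$ satisfies (∗), so $E(t_*)\ge cs$.

Otherwise $|\psi|\le2s$ on $[0,1]$. Then $Q\ge1$ on that interval, and (20) gives $V^*(x(1),\theta)\ge8-Cs$. Hence $E(1)\ge\frac12$.

Monotonicity of $E$ completes the proof. ∎

## VI. Examples

### A. Optimal IBVS Controller

Consider the four-point model of [1] with constant inverse depth $\beta$ in a compact subset of $(0,1]$. Take $\theta=(\beta,1)$ and a positive definite quadratic $Q$, and cut the fields off smoothly outside a bounded image region.

Put $\mathcal E=x_1\partial_1+x_2\partial_2$. On each image point, the six input fields span
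$$\partial_1,\quad\partial_2,\quad\mathcal E,\quad x_1\mathcal E,\quad x_2\mathcal E,\quad x_1\partial_2-x_2\partial_1 .$$
The brackets $[\partial_1,x_1\mathcal E]=\mathcal E+x_1\partial_1$ and $[\partial_1,x_2\mathcal E]=x_2\partial_1$ complete the eight-dimensional projective Lie algebra. This algebra acts infinitesimally freely on four points of which no three are collinear.

At such a target, $g$ has rank $6$ and $d=2$. Also $\kappa=1$. Let $\mathcal X_0$ be compact in the connected component of these configurations, within the image region, that contains the target. Chow's theorem, (10) and compactness bound $V^*$ on $\mathcal X_0\times\Theta$.

Remark 1 excludes a $C^1$ value function for this model. Theorem 1 gives exponential regulation for $\delta=0$, and excess cost $O(\sqrt\delta)$ on horizons up to $1/\delta$ for small $\delta>0$.

### B. Wheeled Mobile Robot Regulation Controller

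For the WMR,
$$g_1=\theta_1(\cos\psi,\sin\psi,0)^T,\qquad g_2=\theta_2(0,0,1)^T .$$
Let $\Theta$ be any compact set on which $\theta_1\theta_2\ne0$, so both signs may be unknown. For a positive definite quadratic $Q$ and any compact $\mathcal X_0$, the assumptions hold with $d=2$ and $\kappa=1$. The conclusions of the preceding example follow.

The ultimate bound is optimal here up to the factor $5$. If $\mathcal X_0$ contains two states whose positions are $2\delta$ apart and whose headings agree, both can produce the same measurements forever. At every time, one of the two is then at least $\delta$ from the target.

## VII. Conclusion

Under Assumptions 1–3, an uncertain drift-free system can be regulated by an actor-critic controller without excitation hypotheses or a smooth value function. With exact measurements, convergence is exponential and the total cost can be made arbitrarily close to optimal. With small measurement errors, the worst-case excess cost of deterministic controllers has exponent $1/(\kappa+\max\{1,d/2\})$ on horizons between $1$ and $1/\delta$. Individual systems may admit better rates. Attaining this order with a substantially smaller critic remains open.
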